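# The Cost of Cardinality Sparsity: Time–Memory Limits for Matrix Multiplications and Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A cardinality-sparse $n\times n$ matrix has at most $k$ distinct values in each column or in each row. Its structure, that is, the arrangement of these values, can often be preprocessed once and reused. We study how much this helps in matrix multiplication when all operations are counted and the output is written but not read back. With $S$ registers, the product of three such matrices with typical structure takes $\Theta\big(n^4\log k/(S\log n)\big)$ operations for $n^{\Omega(1)}\le S\le O(n)$. The product of two takes $\Omega\big(n^3\log k/(\sqrt S\log n)\big)$ operations for every $S$. The lower bounds are unconditional, allow unlimited preprocessing and arbitrary real constants, and hold even when the entire input fits in memory. Thus, for two-valued matrices and linear memory, no algorithm for three factors beats the schoolbook method by more than a logarithmic factor. We derive the same tight bound for two-layer ReLU networks and similar bounds for approximate multiplication.

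## 1 Introduction

Quantized weights, categorical features and images all give matrices with many repeated entries. Mohaddes & Lederer (2025) call a matrix *cardinality sparse* if each column, or each row, contains few distinct values. They store it as a small table of values together with an encoding matrix that says where each value goes. Building on compressed linear algebra (Elgohary et al., 2016), they propose to multiply matrices in this form, assuming that the structure has been found in advance.

For $n\times n$ factors with $k$ values per column on the left and per row on the right, their method needs only $k^2n$ scalar multiplications. It still performs about $n^3$ additions. The question is whether known structure can remove this cost as well, while keeping the memory small.

To see the difficulty, take binary matrices $A$ and $B$, and let $W=A\operatorname{diag}(x)$. Each column of $W$ has at most two values, and
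$$(WB)_{il}=\sum_{j:\,A_{ij}=B_{jl}=1}x_j .$$
No multiplication is needed, and once $A$ and $B$ are known, the input consists of just $n$ numbers. But $n^2$ subset sums must be formed, and an algorithm may share work among them in any way that $A$ and $B$ permit.

Existing lower bounds say little about this situation. Time–space tradeoffs for matrix multiplication go back to Grigoriev (1976). Abrahamson (1991) proved $T^2S=\Omega(n^6)$ for two factors and $TS=\Omega(n^4)$ for three, where $T$ is time and $S$ is space. These proofs charge for rereading an input that is too large to store. They already give nothing beyond $n^2$ for a fixed matrix times a variable one in linear space; see Beame et al. (2024). The bounds of Hong & Kung (1981) and Pagh & Stöckel (2014) apply to algorithms that form all elementary products, which excludes cancellation. Counting arguments for fixed matrices (Savage, 1974) cannot exceed the description length of the matrices, which is $O(n^2\log k)$ bits.

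We show that the classical tradeoffs survive, up to the factor $\log k/\log n$, even though only $O(kn)$ inputs remain. The reason is that any stretch of a program that emits many more entries than it has registers must encode a large part of the structure in its own instructions. We prove this by running the same stretch on many inputs. Its outputs then reveal more about the structure than its starting registers could have supplied.

The paper has three main results:

- We prove time–memory lower bounds for products of two and three cardinality-sparse matrices with known structure. For three factors and for two-layer ReLU networks, they are tight up to constant factors when $n^{\Omega(1)}\le S\le O(n)$.
- We prove bounds with the same exponents for finite-precision programs that only have to explain a fixed fraction of the variance of the product.
- For unlimited memory, we show that a method that also accepts real matrices in place of $A$ and $B$ can reach $n^{2+o(1)}$ operations if and only if the exponent $\omega$ of matrix multiplication is $2$.

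To our knowledge, these are the first lower bounds for known structure that exceed $n^2$ polynomially while allowing cancellation and arbitrary depth. The case of discrete structure together with unlimited memory remains open.

Section 2 describes the model. Section 3 treats exact multiplication, and Section 4 treats networks and approximation. Appendix A contains the algorithms and technical results, and Appendix B contains the proofs.

## 2 Cardinality Sparsity with Known Structure

We write $[k]=\{1,\dots,k\}$, and logarithms are to base $2$. The letters $c$ and $C_1,C_2,\dots$ denote positive absolute constants.

**Definition 1 (Pattern and values).** A *pattern* is a matrix $I\in[k]^{n\times n}$, and a *value table* is a matrix $w\in\mathbb R^{n\times k}$. They define the *column-sparse* matrix $W_{ij}=w_{j,I_{ij}}$ and the *row-sparse* matrix $W_{ij}=w_{i,I_{ij}}$.

Patterns and value tables are the encoding matrices and compressed matrices of Mohaddes & Lederer. We consider products $W_1\cdots W_D$ with $D\in\{2,3\}$. The first $D-1$ factors are column-sparse, and the last may be of either kind.

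**Definition 2 (Program).** A *program with memory $S$* has $S$ real registers, initially zero, and read-only access to the value tables. Each instruction applies one of $+,-,\times,/$ to two operands and stores the result in a register. An operand is a register, an entry of a value table, or a real constant. An instruction may also emit its result as a named entry of the output. The output is write-only, and each entry is emitted once. The program is *correct* if it computes $W_1\cdots W_D$, without dividing by zero, on some nonempty open set of value tables.

For given patterns, $T_D(S)$ denotes the least number of instructions in a correct program with memory $S$. The program and its constants may depend on all patterns in any way. Neither the preprocessing nor the storage of the patterns is charged.

Because correctness is required only on an open set, lower bounds on $T_D(S)$ extend to real random-access machines with comparisons, rounding, and read-only lookup tables of any size. Indeed, follow such a machine for finitely many steps. The sign or integer part of a continuous function on an open set is constant on some smaller open set. After shrinking the set at each step, all branches and addresses are fixed, and the table entries become constants.

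**Example 1.** Preprocessing can be very effective in this model. Reverse the orientations, so that $W_1$ is row-sparse with table $w$ and $W_2$ is column-sparse with table $v$. If the patterns are $I$ and $J$, then
$$(W_1W_2)_{il}=\sum_{a,b\in[k]}\#\{j:I_{ij}=a,\ J_{jl}=b\}\;w_{ia}v_{lb}.$$
The counts are constants, so $O(k^2n^2)$ instructions and $O(1)$ registers suffice. The tradeoffs for general matrices therefore do not carry over automatically.

## 3 Cardinality Sparsity in Exact Matrix Multiplication

### 3.1 Limited Memory

Our main result shows that the orientation used by Mohaddes & Lederer behaves very differently from Example 1.

**Theorem 1 (Time–memory tradeoff with known structure).** *Let $n$ be large enough and $2\le k\le n$. Draw the patterns independently and uniformly. With probability at least $1-2^{-cn}$, it holds for all $S\ge1$ that*
$$T_2(S)\ \ge\ c\,\frac{n^3}{\sqrt S}\,\frac{\log k}{\log n}\qquad\text{and}\qquad T_3(S)\ \ge\ c\,\frac{n^4}{S}\,\frac{\log k}{\log n}.$$

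In particular, multiplying two typical two-valued matrices in $O(n^2)$ operations requires $\Omega(n^2/\log^2n)$ registers, although the value tables hold only $4n$ numbers. Standard algorithms show how sharp the theorem is.

**Proposition 1 (Upper bounds).** *Fix $\epsilon>0$, and let $S$ exceed a constant depending on $\epsilon$. For all patterns and all $2\le k\le n$:*

1. *If $S\le n$, then $T_3(S)=O\big(n^4\log k/(S\log S)\big)$.*
2. *If $n\le S\le n^{1.15}$, then $T_3(S)=O(n^{4+\epsilon}/S)$.*
3. *If $S\le n^2$, then $T_2(S)=O\big(n^{3+\epsilon}/S^{(3-\omega)/2}\big)$.*

**Corollary 1 (Exact cost of three factors).** *Fix $\eta>0$. For the patterns in Theorem 1 and $n^\eta\le S=O(n)$,*
$$T_3(S)=\Theta\Big(\frac{n^4}{S}\,\frac{\log k}{\log n}\Big).$$
*For constant $k$ and memory proportional to the size of the value tables, this is $\Theta(n^3/\log n)$.*

In this range, the whole benefit of cardinality sparsity is the factor $\log n/\log k$. Part 2 of the proposition shows that the rate $n^4/S$ stays correct when the memory is polynomially larger than the input.

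For two factors, constant $k$ and linear memory, Theorem 1 gives $\Omega(n^{5/2}/\log n)$. With $O(n^2)$ registers, one can ignore the sparsity and use $O(n^{\omega+\epsilon})$ operations. Here $\omega<2.372$ (Alman et al., 2025), and a recent preprint gives $\omega\le9/4$ (OpenAI, 2026). Working within the memory of the value tables is therefore polynomially slower than decompressing. By part 3 of the proposition, any polynomial improvement of our bound on $T_2$ for $S\le n^2$ would prove $\omega>2$.

### 3.2 Unlimited Memory

Without a memory limit, a lower bound of the form $n^{2+c}$ would also prove $\omega>2$. We can, however, compare the problem with $\omega$ for methods that do not rely on the patterns being discrete. Let $s(n)$ be the least number such that, for all *real* $n\times n$ matrices $A$ and $B$, some program with at most $s(n)$ instructions computes $x\mapsto A\operatorname{diag}(x)B$. The program may depend on $A$ and $B$ jointly and may use any number of registers.

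**Theorem 2 (Preprocessing and the exponent of matrix multiplication).** *It holds that*
$$n^{5\omega/(3+\omega)-o(1)}\ \le\ s(n)\ \le\ n^{\omega+o(1)}.$$
*In particular, $s(n)=n^{2+o(1)}$ if and only if $\omega=2$.*

This theorem does not cover programs that exist only for binary $A$ and $B$.

## 4 Cardinality Sparsity in Deep Learning

### 4.1 Exact Evaluation of Networks

Regard $W_1$ and $W_2$ as weight matrices and the columns of $W_3$ as $n$ data points.

**Corollary 2 (Cost of a two-layer network).** *For the patterns and the range of $S$ in Corollary 1, evaluating $W_1\operatorname{ReLU}(W_2W_3)$ for all value tables, with comparisons allowed, takes $\Theta\big(n^4\log k/(S\log n)\big)$ operations.*

With $\Theta(n)$ registers, it is thus optimal up to a constant factor to process one data point at a time using small lookup tables.

### 4.2 Approximate Multiplication

Learning systems use finite precision and tolerate errors. We now show that this does not change the exponents for programs whose instruction sequence is independent of the values.

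Let $A,B,C\in\{\pm1\}^{n\times n}$ and $x,y\in\{\pm1\}^n$ be independent and uniform. The matrices are the patterns, and the vectors are the values. Define
$$Z^{(2)}=n^{-1/2}A\operatorname{diag}(x)B,\qquad Z^{(3)}=n^{-1}A\operatorname{diag}(x)B\operatorname{diag}(y)C .$$
In both cases, the estimate $0$ has expected squared Frobenius error $n^2$.

**Definition 3 (Bit program).** A *machine* has $S$ bits of memory and a prefix-free set of bit strings as its instructions. Each instruction updates the memory by an arbitrary function of the memory and $(x,y)$. It may also name an output position and emit an arbitrary real function of the same arguments. The machine is fixed before the patterns are drawn. A *bit program* is a sequence of instructions, chosen as a function of the patterns, that names each position once. Its *length* is its total number of bits.

**Theorem 3 (Tradeoff for any nontrivial accuracy).** *Let $n$ be large enough, $S\ge1$ and $\delta\in(0,1]$. Suppose that a bit program of expected length $T$ emits $\widehat Z$ with $\mathbb E\|\widehat Z-Z^{(D)}\|_F^2\le(1-\delta)n^2$. Then*
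$$T\ge c\,\frac{\delta^{3/2}n^3}{\sqrt{S\log n}}\quad\text{if }D=2,\qquad T\ge c\,\frac{\delta^{2}n^4}{S\log n}\quad\text{if }D=3.$$

A floating-point instruction on words of $O(\log n)$ bits has length $O(\log n)$. Up to logarithms, the bounds of Theorem 1 therefore hold for straight-line floating-point programs that explain just one percent of the variance.

For constant $\delta$ and $\log n\ll S\le n^2$, both bounds are tight in this model up to logarithmic factors. A single instruction can fill the memory with a square block of $\Theta(S/\log n)$ exact entries. For $D=2$, it lists the relevant rows of $A$ and columns of $B$. For $D=3$, it lists all three patterns.

## A Appendix

### A.1 Algorithms

The first algorithm is the table method of Arlazarov et al. (1970); see also Savage (1974). Put $b=\lfloor S/4\rfloor$.

**Algorithm 1 (Block times vector).** To add the product of $b$ rows of a column-sparse matrix and a vector $u$ to $b$ accumulators:

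1. If $k>b$, use the schoolbook method and stop.
2. Split the columns into groups of size $g=\lfloor\log b/\log k\rfloor$.
3. For each group in turn, tabulate the at most $k^g\le b$ sums $\sum_jw_{j,a_j}u_j$, extending the table one column at a time. Add to each accumulator the sum selected by its row of the pattern.

**Algorithm 2 (Three factors).** For each column $u$ of $W_3$ and each block of $b$ output rows:

1. Clear $b$ accumulators.
2. Compute $W_2u$ with Algorithm 1, $b$ entries at a time. After each batch, use Algorithm 1 with the matching block of $W_1$ to add its contribution to the accumulators.
3. Emit the accumulators.

### A.2 Technical Results

Put $\gamma=1/50$. We call a real $n\times n$ matrix $A$ *good* if $u^\top A$ has more than $\gamma n$ nonzero entries whenever $u\ne0$ has at most $\gamma n$ nonzero entries.

**Lemma 1 (Random patterns are good).** *For $k\ge2$, a uniform matrix in $[k]^{n\times n}$ is good with probability at least $1-2^{-n/2}$.*

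The next lemma uses monomial rescalings, in the spirit of the rank extractors of Gabizon & Raz (2008).

**Lemma 2 (Independent rescalings).** *Let $L\subset\mathbb R^N$ be a subspace whose nonzero vectors all have more than $\Delta$ nonzero entries. Let $\Lambda(z)=\operatorname{diag}(z^{e_1},\dots,z^{e_N})$ with distinct positive integers $e_j$. If $t\dim L\le\Delta$, then $\Lambda(z_1)L+\dots+\Lambda(z_t)L$ has dimension $t\dim L$ for all $(z_1,\dots,z_t)$ outside the zero set of a nonzero polynomial.*

From now on, $A$, $B$ and $C$ denote the patterns of the factors, viewed as real matrices. A *test* is a vector $x\in\mathbb R^n$ if $D=2$, and a pair $(x,y)$ if $D=3$. Its *response* is the matrix
$$A\operatorname{diag}(x)B\quad\text{or}\quad A\operatorname{diag}(x)B\operatorname{diag}(y)C,$$
respectively. The following lemma says that any set of output positions reveals much of one pattern when it is observed on enough tests.

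**Lemma 3 (Tests).** *Let $n$ be large enough, let $\mu$ be a positive integer, and assume that $m=51^2\mu$ satisfies $\sqrt m\le\gamma n$. Put*
$$t=\lfloor\gamma n/\sqrt m\rfloor\ \text{ if }D=2,\qquad t=\lfloor\gamma^2n^2/\mu\rfloor\ \text{ if }D=3.$$
*For every set $E$ of $m$ output positions, there are a subset $E'$ of size $\mu$ and a choice of one pattern, called the target, both depending only on $E$, with the following property. Fix the other patterns. Assume that the pattern to the left of the target and the transpose of the pattern to its right are good, where they exist. Then there are $t$ tests whose responses at $E'$ are $t\mu$ linearly independent linear forms in the entries of the target.*

We also need a version of the zero-pattern bound of Rónyai et al. (2001). Keeping two groups of variables separate avoids the loss of a logarithmic factor in Theorem 1.

**Lemma 4 (Grid points in a polynomial image).** *Let $f:\mathbb R^p\times\mathbb R^q\to\mathbb R^r$ be a polynomial map of degree at most $d$ in the first group of variables and at most $3$ in the second. Then its image contains at most $\binom{dkr+p}{p}\binom{3kr+q}{q}$ points of $[k]^r$.*

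Finally, we use four published facts.

- **(F1)** A uniform $n\times n$ sign matrix has operator norm at most $C_1\sqrt n$ with probability at least $1-2e^{-n}$ (Vershynin, 2018, Theorem 4.4.5).
- **(F2)** Let $X_\tau$ be independent positive semidefinite $N\times N$ matrices with $\|X_\tau\|\le R$. If $\kappa\ge2e\|\sum_\tau\mathbb EX_\tau\|$, then $\mathbb P(\|\sum_\tau X_\tau\|>\kappa)\le N2^{-\kappa/R}$ (Tropp, 2012).
- **(F3)** A semialgebraic family of nonempty sets over a nonempty open set has a selection that is twice continuously differentiable on some nonempty open subset (van den Dries, 1998, Chapters 6 and 7).
- **(F4)** The direct sum of $t$ matrix products of format $n\times p\times n$, with $n\ge2$, has border rank at least $t(n^2p)^{\omega/3}$ (Schönhage, 1981).

## B Appendix: Proofs

### Proof of Lemma 1

Put $g=\lfloor\gamma n\rfloor$. If $A$ is not good, some $g\times(n-g)$ submatrix has rank less than $g$. Fix such a position for the submatrix and reveal its columns one at a time. While their span is a proper subspace, some nonzero vector is orthogonal to it. The next column is orthogonal to this vector with probability at most $1/k\le1/2$.

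If the final rank is less than $g$, at least $n-2g$ columns fail to enlarge the span. This has probability at most $\binom ng2^{-(n-2g)}$. A union bound over the submatrices gives
$$\binom ng^32^{-(n-2g)}\le2^{(3H(\gamma)+2\gamma-1)n}\le2^{-n/2},$$
where $H(\gamma)<0.142$ is the binary entropy. ∎

### Proof of Lemma 2

The conclusion says that some minor, which is a polynomial in $z_1,\dots,z_t$, is nonzero. It thus suffices to find one suitable tuple. By induction, it suffices to show that for every subspace $U$ of dimension at most $\Delta$, there is a $z\neq0$ with $L\cap\Lambda(z)^{-1}U=\{0\}$.

Call the nonzero coordinate of a vector with the smallest exponent $e_j$ its pivot. Choose a basis of $U$ with distinct pivots. As $z\to\infty$, the images of these vectors under $\Lambda(z)^{-1}$, suitably rescaled, converge to the unit vectors at the pivots.

These unit vectors and a basis of $L$ are together linearly independent, because $L$ has no nonzero vector supported on at most $\Delta$ coordinates. Linear independence is an open condition, so every large $z$ works. ∎

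### Proof of Lemma 3

Let $a_i$ denote row $i$ of $A$.

*Three factors.* The target is $B$. Split the rows and the columns of the output into at most $51$ groups of size at most $\gamma n$. One of the resulting blocks contains at least $\mu$ positions of $E$. Let $E'$ consist of $\mu$ of them.

Let $L$ be the space of matrices $A^\top YC^\top$ with $Y$ supported on $E'$. Take $Y\ne0$. Since $A$ is good, $A^\top Y$ has more than $\gamma n$ nonzero rows. Each of these has at most $\gamma n$ nonzero entries. Since $C^\top$ is good, $A^\top YC^\top$ has more than $\gamma^2n^2$ nonzero entries. In particular, $\dim L=\mu$.

The response at $(i,l)$ is the linear form in $B$ with coefficients $A_{ij}C_{j'l}\,x_jy_{j'}$, indexed by $(j,j')$. For $x_j=z^j$ and $y_{j'}=z^{nj'}$, the forms at $E'$ therefore span $\Lambda(z)L$, with the distinct exponents $j+nj'$. Lemma 2 with $\Delta=\gamma^2n^2$ gives the tests.

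*Two factors.* At most $\sqrt m$ columns contain more than $\sqrt m$ positions of $E$. Separating these columns from the others gives
$$E=E_{\rm col}\sqcup E_{\rm row},\tag{1}$$
where $E_{\rm col}$ has at most $\sqrt m$ positions per column and $E_{\rm row}$ has at most $\sqrt m$ positions per row. One part has at least $\mu$ positions. The two cases are symmetric under transposition, so we take $E'\subset E_{\rm col}$ and the target $B$.

For each column $l$, let $L_l$ be the span of the $a_i$ with $(i,l)\in E'$. There are at most $\sqrt m\le\gamma n$ such rows. Since $A$ is good, they are independent, and the nonzero vectors of $L_l$ have more than $\gamma n$ nonzero entries.

For $x_j=z^j$, the responses in column $l$ span $\Lambda(z)L_l$. By Lemma 2 with $\Delta=\gamma n$, one tuple $(z_1,\dots,z_t)$ makes them independent for every $l$. Responses in different columns involve disjoint entries of $B$, so all $t\mu$ forms are independent. ∎

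### Proof of Lemma 4

For each $v\in[k]^r$ in the image, choose a preimage and define
$$G_v=\prod_{i=1}^r\ \prod_{a\in[k]\setminus\{v_i\}}(f_i-a).$$
The polynomial $G_v$ is nonzero at the preimage of $v$ and vanishes at all the other chosen preimages. Hence the $G_v$ are linearly independent. Their degrees in the two groups of variables are at most $dkr$ and $3kr$, and the space of such polynomials has the stated dimension. ∎

### Proof of Theorem 1

By Lemma 1, all patterns and their transposes are good, except with probability at most $6\cdot2^{-n/2}$. Fix $D$ and $S$, and put
$$\mu=512\,S,\qquad m=51^2\mu .$$
If $\sqrt m>\gamma n$, then $S=\Omega(n^2)$, and the claim follows from $T_D(S)\ge n^2$ for small $c$. Otherwise, take $t$ from Lemma 3 and put $r=t\mu$. Then $r\le n^2$ and
$$r\ge\frac{\gamma n\sqrt\mu}{102}\ \text{ if }D=2,\qquad r\ge\frac{\gamma^2n^2}{2}\ \text{ if }D=3.\tag{2}$$
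A *segment* is a run of consecutive instructions that emits exactly $m$ entries. We show that, with high probability, no correct program has a segment with at most
$$\ell=\Big\lfloor\frac{r\log k}{92\log n}\Big\rfloor$$
instructions. We may assume $\ell\ge1$.

*Step 1: the discrete description of a segment.* The *skeleton* of a segment records three things for each instruction: its destination register, its two operands, and the position it emits, if any. A constant operand is recorded only as "constant".

Each instruction has at most $S(S+3kn+1)^2(n^2+1)\le n^9$ possible records. There are thus at most $n^{10\ell}$ skeletons with at most $\ell$ instructions.

Fix a skeleton. It determines the set $E$ of emitted positions, and hence the subset $E'$ and the target in Lemma 3. Fix the other patterns, assume that they and their transposes are good, and fix the $t$ tests. None of these choices depends on the entries of the target. Call a value of the target *compatible* if some correct program for the resulting patterns contains a segment with this skeleton.

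*Step 2: running the tests.* Take a compatible target, a corresponding program, and a point $w^0$ in the open set on which the program is correct. We use truncated power series, following Strassen (1973). Consider the algebra
$$\mathcal R=\mathbb R[\varepsilon_1,\dots,\varepsilon_D]/(\varepsilon_1^2,\dots,\varepsilon_D^2).$$
For a given test, perturb entry $(j,a)$ of each value table at $w^0$ as follows:

- add $\varepsilon_1ax_j$ in the first factor;
- add $\varepsilon_2ay_j$ in the middle factor, if $D=3$;
- add $\varepsilon_Da$ in the last factor.

For $D=3$, this perturbs the factors by $\varepsilon_1A\operatorname{diag}(x)$, $\varepsilon_2B\operatorname{diag}(y)$ and $\varepsilon_3C$. For $D=2$, it perturbs them by $\varepsilon_1A\operatorname{diag}(x)$ and $\varepsilon_2B$.

Run the program on this input over $\mathcal R$. All divisions are defined, because the denominators are nonzero at $w^0$. The outputs agree with the matrix product near $w^0$, so they have the same Taylor expansions. The coefficient of $\varepsilon_1\cdots\varepsilon_D$ in the output is therefore the response of the test.

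*Step 3: the continuous description of a segment.* Split each element of $\mathcal R$ into its constant term and its nilpotent part. The constant terms come from the run at $w^0$, so they are the same for all tests. If the operands of an instruction have nilpotent parts $u$ and $v$, the result has nilpotent part
$$\sum_{1\le i+j\le3}\alpha_{ij}\,u^iv^j .\tag{3}$$
The nine numbers $\alpha_{ij}$ are Taylor coefficients of the operation at the constant terms. They do not depend on the test. Collect them, over the whole segment, in a vector $\alpha\in\mathbb R^{9\ell}$.

The nilpotent part of a constant is zero, and that of an input is specified by the test. The nilpotent parts of the registers at the start of the segment amount to at most $7S$ real numbers per test. Collect them in a vector $\xi\in\mathbb R^q$, where $q=7St=7r/512$.

Now treat $\alpha$ and $\xi$ as variables and apply (3) along the skeleton. After $j$ instructions, the coefficient of a product of $h\ge1$ of the $\varepsilon$'s is a polynomial of degree at most $h$ in $\xi$ and at most $hj$ in $\alpha$. This follows by induction, because degrees add under products and $1+h(j-1)\le hj$.

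Hence the vector of the $r$ responses at $E'$ lies in the image of a polynomial map of degree at most $3\ell$ in $\alpha$ and at most $3$ in $\xi$. This map depends only on the skeleton and the tests.

*Step 4: counting compatible targets.* The responses are $r$ independent linear forms in the target. We can therefore select $r$ entries of the target that, once the other $n^2-r$ entries are fixed, are affine functions of the responses.

By Step 3 and Lemma 4, for each choice of the other entries, the number of compatible values of the selected entries is at most
$$\binom{3\ell kr+9\ell}{9\ell}\binom{3kr+q}{q}.$$
We use the inequality $\binom{a+p}{p}\le(e(a/p+1))^p$. Since $kr\le n^3$, the first factor is at most $n^{36\ell}$. Since $k\ge2$, the second is at most
$$(1024k)^{7r/512}\le k^{77r/512}\le k^{r/4}.$$
A uniform target is thus compatible with probability at most $n^{36\ell}k^{-3r/4}$.

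*Step 5: conclusion.* Sum over the skeletons. The probability that the patterns and their transposes are good and that some correct program has a segment with at most $\ell$ instructions is at most
$$n^{46\ell}k^{-3r/4}\le k^{-r/4}.$$
By (2), this is $2^{-\Omega(n)}$. It remains so after a union bound over $D$ and the at most $n^2$ relevant values of $S$.

Outside these events, every correct program contains $\lfloor n^2/m\rfloor$ disjoint segments with more than $\ell$ instructions each. Therefore
$$T_D(S)\ \ge\ \frac{n^2}{2m}\cdot\frac{r\log k}{92\log n}.$$
Inserting (2) and $m=\Theta(S)$ gives both bounds. ∎

### Proof of Proposition 1 and Corollaries 1 and 2

Algorithm 1 spends $O(b)$ operations on each group of columns. For a vector of length at most $n$, it thus costs $O(bn\log k/\log b)$, and this bound also covers the case $k>b$. Algorithm 2 calls it $O(n(n/b)^2)$ times and uses $3b+O(1)$ registers. This proves part 1.

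For part 2, we may assume that $\epsilon$ is small. We may also assume $S\ge4n$, since part 1 covers the remaining case. Process $b'=\lfloor S/(4n)\rfloor$ columns of $W_3$ at a time, and store the two resulting $n\times b'$ matrices. Cut $W_1$ and $W_2$ into blocks of side $u=\lceil n^{0.49}\rceil$. Then $b'\le u^{0.32}$, so one block product takes $O(u^{2+\epsilon})=o(n)$ operations and registers (Vassilevska Williams et al., 2024). Each batch costs $O(n^{2+\epsilon})$, and there are $O(n^2/S)$ batches.

For part 3, use blocks of side $u=\Theta(\sqrt S)$. A recursive bilinear algorithm, evaluated depth first, multiplies two blocks with $O(u^{\omega+\epsilon})$ operations and $O(u^2)$ registers. There are $O((n/u)^3)$ block products.

Corollary 1 follows from part 1 and Theorem 1. For Corollary 2, the network equals $W_1W_2W_3$ on the open set of positive value tables, so Theorem 1 applies. For the upper bound, apply ReLU to each batch of $W_2u$ in Algorithm 2. ∎

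### Proof of Theorem 2

The upper bound is ordinary matrix multiplication. For the lower bound, we extract a bilinear algorithm for many independent products and apply (F4). Saha et al. (2026) use (F4) in a similar way. Write $s=s(n)$, so that $n^2\le s=O(n^{2.5})$.

*Step 1: differentiating the preprocessing.* Differentiate a program with respect to $x$ at a point where it is correct. This gives a linear circuit for the same map with at most $2s$ weighted edges. For a fixed graph with weights $\alpha$, let $\Psi_x(\alpha)$ be the output on input $x$.

There are finitely many graphs, and the pairs $(A,B)$ served by each form a semialgebraic set. One graph therefore serves an open set of pairs. By (F3), on a smaller open set there are twice continuously differentiable weights with
$$\Psi_x(\alpha(A,B))=A\operatorname{diag}(x)B\quad\text{for all }x.$$
Take the mixed derivative at a fixed pair, in the directions $X$ for $A$ and $Y$ for $B$:
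$$X\operatorname{diag}(x)Y=\mathrm d^2\Psi_x[\lambda(X),\lambda'(Y)]+\mathrm d\Psi_x[\nu(X,Y)].\tag{4}$$
Here $\lambda$ and $\lambda'$ are linear and $\nu$ is bilinear. All three take values in $\mathbb R^{2s}$ and are independent of $x$.

For fixed $x$, the first term on the right has bilinear rank at most $4s$. Indeed, the product rule creates two products per edge: the derivative of its weight in one direction times the derivative of its source node in the other. All remaining operations are linear.

*Step 2: removing the second term.* Put $t=\lceil4s/n^2\rceil$ and $p=\lfloor n/t\rfloor$. For large $n$, we have $p\ge n^3/(10s)$. Apply (4) to the indicator vectors of $t$ disjoint sets of $p$ coordinates. The left sides form $t$ independent products of format $n\times p\times n$.

Together, the $t$ second terms lie in a fixed subspace $U\subset\mathbb R^{tn^2}$ of dimension at most $2s\le tn^2/2$. Applying a basis of $U^\perp$ to the $t$ products thus gives a bilinear map of rank at most $4st$.

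In product number $\tau$, scale row $i$ of the left factor by $z^{n^2\tau+ni}$ and column $l$ of the right factor by $z^l$. This scales the outputs by distinct powers of $z$. As in Lemma 2, choose a basis of $U^\perp$ with distinct pivots and rescale it, now letting $z\to0$. The limit computes a set of at least half of the outputs, and it has border rank at most $4st$.

*Step 3: restoring the missing outputs.* We use random symmetries, as in Duan et al. (2023). Permutations of $\tau$, $i$ and $l$ preserve the direct sum and act transitively on its outputs. A random image of our set misses a given output with probability at most $1/2$. Hence some $O(\log n)$ images cover all outputs, and the direct sum has border rank $O(st\log n)$.

By (F4),
$$\Big(\frac{n^5}{10s}\Big)^{\omega/3}\le(n^2p)^{\omega/3}=O(s\log n),$$
which gives the lower bound. Its exponent exceeds $2$ exactly when $\omega>2$. ∎

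### Proof of Theorem 3

Write $Z=Z^{(D)}$. Let $m\le n^2$ be an integer to be chosen later. Cut the program after every $m$th output and after the last output. This gives at most $2n^2/m$ segments.

For a set $E$ of positions, which may depend on the patterns, define its *gain* by
$$G(E)=\mathbb E\sum_{e\in E}\big(2\widehat Z_eZ_e-\widehat Z_e^2\big).$$
By assumption, the gains of the segments add up to at least $\delta n^2$. Put $\rho=\sqrt m/n$ if $D=2$ and $\rho=m/n^2$ if $D=3$. We claim that the segment $\Pi$ with any given index, having length $|\Pi|$ and position set $E$, satisfies
$$G(E)\le C_2\big(\rho\,\mathbb E|\Pi|+S\log n\big).\tag{5}$$
For $D=2$, split $E$ as in (1). By symmetry between $A$ and $B$, it suffices to treat the part with at most $\sqrt m$ positions per column, which we again call $E$.

*Step 1: independent runs.* Run the program on $t=\lceil\log n/\rho\rceil$ independent draws of the values. In run $\tau$, the true outputs at $E$ are $\Phi_\tau B$, where the linear map $\Phi_\tau$ is determined by $E$, the values and the patterns other than $B$. Stack these maps into $\Phi$, and stack the emitted estimates into $\widehat z$. Then
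$$t\,G(E)=\mathbb E\big[2\langle\widehat z,\Phi B\rangle-\|\widehat z\|^2\big].\tag{6}$$

Condition on the patterns, which fixes $E$. On the event in (F1), we have $\|\Phi_\tau\|=O(1)$. Since the values are independent signs, $\mathbb E\,\Phi_\tau^\top\Phi_\tau$ is diagonal. Its entries are $|E|/n^2$ for $D=3$, and the column counts of $E$ divided by $n$ for $D=2$. They are therefore at most $\rho$.

Since $t\rho\le2\log n$, (F1) and (F2) give
$$\mathbb P\big(\|\Phi\|^2>\kappa\big)\le n^{-4}\quad\text{for }\kappa=C_3\log n .$$
The integrand in (6) is at most $\|\Phi B\|^2\le tmn^2$. This event thus contributes at most $t$ to (6).

*Step 2: describing the runs.* Now condition instead on the values and on the patterns other than $B$. Let $V$ consist of $\Pi$ and the $t$ memory states at the start of $\Pi$. Then $V$ determines $\Phi$ and $\widehat z$.

The possible segments form a prefix-free set, because each ends with a prescribed number of emitted outputs. By Kraft's inequality, the weights $\pi(v)=2^{-|\Pi|-tS}$ of the possible values $v$ of $V$ sum to at most $1$.

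For each $v$, define
$$f_v(B)=\mathbf 1\{\|\Phi_v\|^2\le\kappa\}\;\frac{2\langle\widehat z_v,\Phi_vB\rangle-\|\widehat z_v\|^2}{2\kappa}.$$
Uniform signs satisfy $\mathbb Ee^{\langle h,B\rangle}\le e^{\|h\|^2/2}$, so $\mathbb Ee^{f_v(B)}\le1$. Hence
$$\mathbb E\big[\pi(V)e^{f_V(B)}\big]\le\sum_v\pi(v)\,\mathbb Ee^{f_v(B)}\le1 .$$
Jensen's inequality gives $\mathbb Ef_V(B)\le\mathbb E|\Pi|+tS$. Remove the conditioning and combine this with Step 1:
$$t\,G(E)\le2\kappa\big(\mathbb E|\Pi|+tS\big)+t .$$
Since $\kappa/t\le C_3\rho$, this proves (5).

*Step 3: conclusion.* Summing (5) over the segments gives
$$\delta n^2\le C_2\Big(\rho T+\frac{2n^2}{m}S\log n\Big).$$
Choose $m=\lceil4C_2S\log n/\delta\rceil$. If $m\le n^2$, then $T\ge\delta n^2/(2C_2\rho)$, which gives both claims. If $m>n^2$, the claimed bounds are at most $n^2$ for small $c$, and every bit program has length at least $n^2$. ∎
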